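# The number of Gauss points needed for pathwise convergence of the Gauss-Galerkin filter with vector observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss-Galerkin filter samples the observation of a one-dimensional diffusion with step $\Delta$ and represents the conditional law by $N$ weighted points. Campillo left open how $N$ should depend on $\Delta$. We work under his hypotheses: bounded, regular, elliptic coefficients, an initial law with an exponential moment, and a $\mathcal C_b^2$ observation function. We show that $\liminf\sqrt\Delta\,\log N>0$ implies convergence for every continuous observation path. When the observation has at least two components, no weaker condition does so for all such models. The counterexample has a Brownian signal.

## 1. Introduction

Dawson's Gauss-Galerkin method [7] approximates the law of a one-dimensional diffusion by $N$ moving point masses which satisfy the first $2N$ moment equations. Campillo [3] carried it over to nonlinear filtering. He samples the observation with step $\Delta$, proves convergence as $N\to\infty$ for fixed $\Delta$, and deduces that some choice $N(\Delta)$ gives convergence as $\Delta\to0$. At the end of [3, Section 3.2] he points out two gaps. No explicit $N(\Delta)$ is available, and the robust form of the Zakai equation, which would give convergence for each observed path, is incompatible with polynomial test functions.

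One might expect that any $N(\Delta)\to\infty$ will do. The exact filter is continuous in the observation path [5], and its time discretizations also have robust forms [3, 6]. We show that this expectation is false. For observations with at least two components, as in the numerical example of [3], a rule $N(\Delta)$ gives convergence for all admissible models and all continuous paths **if and only if**
$$N(\Delta)\ge \exp(c/\sqrt\Delta)\quad\text{for some }c>0\text{ and all small }\Delta .$$
Sufficiency also holds for scalar observation. We do not prove necessity in that case.

The later work known to us does not relate $N$ to $\Delta$. It concerns moment filters with fixed observation times [12], stationary solutions of the Gauss-Galerkin equations [1], and mean square convergence of linear Galerkin schemes [9]. For weights with exponential tails, polynomials of degree $N$ are known to resolve only the scale $1/\log N$ [8, 2], and Suzuki [11] obtained corresponding lower bounds for Gauss quadrature. Those errors tend to zero with $N$. Here the observation path makes quadrature errors accumulate to an error of order one.

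Section 2 states the main theorem and proves sufficiency. Section 3 studies $N$-point measures close to the hyperbolic secant law. Section 4 constructs the counterexample.

We use the following notation:

| | |
|---|---|
| $\mu(F)$ | the integral of $F$ against the measure $\mu$, |
| $\mathcal C_b^2$ | $\mathcal C^2$ functions bounded together with two derivatives, |
| $\mathcal P_n$ | complex polynomials of degree at most $n$, |
| $H_s$ | convolution with the Gaussian law $N(0,s)$. |

## 2. The choice of $N(\Delta)$

### 2.1 The sampled filter and its approximation

Consider the system
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0\sim\mu_0,\qquad dY_t=h(X_t)\,dt+dV_t,\quad Y_0=0,$$
on $[0,T]$, with $X_t\in\mathbb R$, $Y_t\in\mathbb R^d$, and $X_0,W,V$ independent. Put $a=\sigma^2$ and $\mathcal L=b\partial+\frac12a\partial^2$. The hypotheses of [3, Theorem 3.2] can be grouped as follows:

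- **(H1)** $b$ and $\sigma$ are bounded, and $b$ is Lipschitz;
- **(H2)** $\inf a>0$, and $a'$ is bounded and continuous;
- **(H3)** $\mu_0(\cosh\lambda x)<\infty$ for some $\lambda>0$;
- **(H4)** $h\in\mathcal C_b^2$.

From now on $Y$ is a fixed continuous path with $Y_0=0$. Let $T/\Delta$ be an integer, $t_k=k\Delta$, $\delta_kY=Y_{t_k}-Y_{t_{k-1}}$, and
$$f_k=\exp\big(h\cdot\delta_kY-\tfrac12|h|^2\Delta\big),\qquad \rho_t(\varphi)=\mathbb E\Big[\varphi(X_t)\prod_{t_k\le t}f_k(X_{t_k})\Big].$$
A Gauss-Galerkin approximation is a family $\rho^N_t$ of nonnegative measures with at most $N$ atoms such that, for all $q\in\mathcal P_{2N-1}$,
$$\rho^N_0(q)=\mu_0(q),\qquad \frac d{dt}\rho^N_t(q)=\rho^N_t(\mathcal Lq)\ \text{ on }[t_k,t_{k+1}),\qquad \rho^N_{t_k}=f_k\,\rho^N_{t_k-}.\tag{2.1}$$
For general coefficients we do not discuss existence, and our estimates hold for any solution. For the model of Section 4 there is exactly one solution.

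Let $\nu_t^\Delta$ and $\nu_t^{\Delta,N}$ be $\rho_t$ and $\rho_t^N$ normalized to mass one. Let $\nu_t$ be the robust form of the filter, obtained by normalizing
$$\varphi\mapsto\mathbb E\Big[\varphi(X_t)\exp\Big(h(X_t)\cdot Y_t-\int_0^tY_s\cdot dh(X_s)-\tfrac12\int_0^t|h(X_s)|^2ds\Big)\Big].$$
For every continuous $Y$ we have $\nu_t^\Delta\Rightarrow\nu_t$ as $\Delta\to0$. This is [3, Theorem 3.2], and it follows for any $d$ by summation by parts in $\sum h(X_{t_k})\cdot\delta_kY$.

**Theorem 2.1.** *Let $N(\Delta)\to\infty$ as $\Delta\to0$.*

*(i) If $\liminf\sqrt\Delta\log N(\Delta)>0$, then $\nu_t^{\Delta,N(\Delta)}\Rightarrow\nu_t$ for every model satisfying (H1)–(H4), every continuous $Y$ and every $t\le T$.*

*(ii) If $\liminf\sqrt\Delta\log N(\Delta)=0$ and $d\ge2$, there are a model satisfying (H1)–(H4) and a continuous $Y$ for which $\nu_T^{\Delta,N(\Delta)}$ does not converge weakly to $\nu_T$.*

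### 2.2 Convergence above the threshold

Put $v_\Delta=\sum_k|\delta_kY|$. A continuous path has $v_\Delta=o(1/\Delta)$, so part (i) follows from the next estimate.

**Theorem 2.2.** *Under (H1)–(H4), for $N\ge2$, $t\le T$ and $\|\varphi\|_{\mathcal C^2}\le1$,*
$$|\nu_t^{\Delta,N}(\varphi)-\nu_t^\Delta(\varphi)|\le C\,\mathcal E,\qquad \mathcal E=\frac1{\sqrt{\log N}}+\frac{v_\Delta}{(\log N)^2},$$
*where $C$ depends only on the model, on $T$ and on a bound for $\|Y\|_\infty$.*

The proof uses the *backward problem* with terminal value $\varphi$ at time $t$:
$$u_t=\varphi,\qquad \partial_su_s+\mathcal Lu_s=0\ \text{ between the }t_k,\qquad u_{t_k-}=f_ku_{t_k}.\tag{2.2}$$
Thus $\rho_t(\varphi)=\mu_0(u_0)$. Set $\psi_s=h\cdot Y_{t_k}-\frac12|h|^2t_k$ for $t_k\le s<t_{k+1}$. Then $\hat u_s=e^{\psi_s}u_s$ has no jumps, and
$$\partial_s\hat u+\mathcal L\hat u-a\psi'\hat u'+\big(\tfrac12a\psi'^2-\mathcal L\psi\big)\hat u=0.\tag{2.3}$$

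**Lemma 2.3.** *We have $\|u_s\|_{\mathcal C^{3/2}}\le C\|\varphi\|_{\mathcal C^2}$ and $\rho_t(1)\ge1/C$.*

**Proof.** The coefficients of (2.3) are bounded independently of $\Delta$. The maximum principle gives the second claim. In the variable $\int_0^xa^{-1/2}$, which leaves the $\mathcal C^{3/2}$ norm unchanged up to constants, (2.3) is a heat equation with bounded lower order coefficients. Duhamel's formula gives
$$\|\hat u_s\|_{\mathcal C^{3/2}}\le C\|\varphi\|_{\mathcal C^2}+C\int_s^t(s'-s)^{-3/4}\|\hat u_{s'}\|_{\mathcal C^1}\,ds',$$
and Gronwall's lemma concludes. $\square$

Put $\Lambda=\frac\lambda8\log N$ and $\Psi_N(x)=\sum_{j<N}(\lambda x)^{2j}/(2j)!$. The next lemma uses the conformal map of a strip onto the disc, as does [2].

**Lemma 2.4.** *For large $N$ there is a linear map $\Pi$, from bounded functions with spectrum in $[-\Lambda,\Lambda]$ to $\mathcal P_{2N-1}$, such that*
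$$|(F-\Pi F)^{(j)}(x)|\le e^{-N^{1/5}}\|F\|_\infty\Psi_N(x),\qquad x\in\mathbb R,\ j=0,1,2.$$

**Proof.** The function $(F(x)-F(0))/x$ has spectrum in $[-\Lambda,\Lambda]$ and is bounded by $\|F\|_\infty\min(\Lambda,2/|x|)$. By Plancherel's theorem,
$$F(x)=F(0)+x\int_{-\Lambda}^\Lambda e^{i\xi x}c(\xi)\,d\xi,\qquad\|c\|_{L^1}\le C\Lambda\|F\|_\infty .$$
Write $\exp(i\lambda z\operatorname{artanh}s)=\sum_kM_k(z)s^k$ with $M_k\in\mathcal P_k$. For $s=\tanh(\xi/\lambda)$ the sum is $e^{i\xi z}$, and $|s|\le1-N^{-1/4}$. Define $\Pi F$ by keeping the terms $k<n=\lfloor\sqrt N\rfloor$.

Let $|z-x|\le1$. Since $|\operatorname{Im}\operatorname{artanh}s|\le\pi/4$, Cauchy's estimate on $|s|=1-1/n$ gives
$$|M_k(z)|\le Cn^{\lambda/2}e^{\pi\lambda|x|/4}(1-1/n)^{-k}.$$
The omitted terms therefore total at most $e^{-N^{1/4}/2}e^{\pi\lambda|x|/4}$. If $\lambda|x|\le N$, then $\Psi_N(x)\ge e^{\lambda|x|}/4$, and Cauchy's estimate in $z$ gives the claim.

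If $\lambda|x|>N$, the circle $|s|=1/|x|$ gives $|M_k(z)|\le C|x|^k$. So $F$, $\Pi F$ and their first two derivatives are at most $C\Lambda^2|x|^{n+1}\|F\|_\infty$. One term of $\Psi_N$ already exceeds $e^{N/2}(\lambda|x|/N)^{N-1}$, which suffices. $\square$

Fix an even Schwartz function $\omega$ whose Fourier transform equals $1$ near $0$ and vanishes outside $[-1,1]$. Let $S$ be convolution with $\omega_\Lambda=\Lambda\,\omega(\Lambda\,\cdot)$.

**Proof of Theorem 2.2.** We may assume that $\mathcal E$ is small, so that $N$ is large and $v_\Delta\le(\log N)^2$. Note that $\|f_k-1\|_{\mathcal C^2}\le C(|\delta_kY|+\Delta)$.

*Step 1.* Since $\mathcal L\Psi_N\le C\Psi_N$, (2.1) gives $\rho_s^N(\Psi_N)\le Ce^{Cv_\Delta}$. Test (2.1) with $\Pi Su_s$ and remove $\Pi$ by Lemma 2.4:
$$\rho_t^N(S\varphi)-\mu_0(Su_0)=\int_0^t\rho_s^N([\mathcal L,S]u_s)\,ds+\sum_{t_k\le t}\rho^N_{t_k-}([f_k,S]u_{t_k})+O(1/N).$$
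Indeed, the error made at $t_k$ is the $\rho^N_{t_k-}$-integral of $[f_k-1,(I-\Pi)S]u_{t_k}$. The errors thus total at most $C(\Lambda+v_\Delta)e^{Cv_\Delta-N^{1/5}}$.

*Step 2.* We have
$$[\mathcal L,S]u(x)=\int\omega_\Lambda(x-y)\Big((b(x)-b(y))u'(y)+\tfrac12(a(x)-a(y))u''(y)\Big)dy.$$
Write $u''(y)=\partial_y(u'(y)-u'(x))$ and integrate by parts. Lemma 2.3 bounds the result by $C\Lambda^{-1/2}$. Next,
$$(f_k(x)-f_k(y))u(y)=f_k'(x)u(x)(x-y)+O\big((|\delta_kY|+\Delta)|x-y|^2\big).$$
As $\omega$ is even, $|[f_k,S]u|\le C(|\delta_kY|+\Delta)\Lambda^{-2}$.

*Step 3.* With $M=\sup_s\rho_s^N(1)$, we obtain $|\rho_t^N(\varphi)-\rho_t(\varphi)|\le C(1+M)\mathcal E$. Taking $\varphi=1$ gives $M\le C$. Since $\rho_t(1)\ge1/C$, the estimate passes to the normalized measures. $\square$

## 3. Discrete measures close to the hyperbolic secant law

In the rest of the paper $N$ is large, $o(1)$ refers to $N\to\infty$, and $C_0$ denotes absolute constants. We set
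$$w(x)=\frac1{\cosh\pi x},\qquad\Omega=\log N,\qquad J=9,\qquad |F|_j=\sum_{j'\le j}\int|F^{(j')}|\,w\,dx.$$
The letter $w$ also denotes the probability measure $w\,dx$. Let $\mathcal P$ be $\mathcal P_{N-1}$ with the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of $L^2(w)$.

### 3.1 Meixner-Pollaczek polynomials

The orthonormal polynomials of $w$ satisfy [10, Section 1.7]
$$\sum_np_n(z)s^n=(1-is)^{-\frac12+iz}(1+is)^{-\frac12-iz}=(1+s^2)^{-1/2}e^{2z\arctan s}.$$
Differentiating in $z$ gives $p_n'=2\sum_j(-1)^jp_{n-1-2j}/(2j+1)$. Hence
$$\|q'\|\le2\Omega\|q\|,\qquad q\in\mathcal P.\tag{3.1}$$
Darboux's method at $s=\pm i$ gives, locally uniformly in $z$,
$$\sqrt{2n}\,p_n(z)=i^nE_n(z)+(-i)^nE_n(-z)+O(n^{|\operatorname{Im}z|-1}),\qquad E_n(z)=\frac{(2n)^{-iz}}{\Gamma(\frac12-iz)}.$$
Put $E=E_N$. On the real line,
$$iE=\frac{e^{-i\Phi}}{\sqrt{\pi w}},\qquad \Phi(x)=x\log 2N+\arg\Gamma(\tfrac12-ix)-\tfrac\pi2 .$$

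Let $K_z=\sum_{n<N}\overline{p_n(z)}\,p_n$ be the reproducing kernel of $\mathcal P$, and let $k_z=K_z/\|K_z\|$. Sum the asymptotics, noting that terms with a factor $(-1)^n$ are of lower order. For $\operatorname{Im}z>0$, $x\in\mathbb R$ and fixed $r>0$, we find, locally uniformly,
$$\|K_z\|^2\sim\frac{|E(z)|^2}{4\operatorname{Im}z},\qquad\|K_x\|^2\sim\frac{\Omega}{\pi w(x)},\qquad k_{ir}(x)=\frac{i\sqrt r\,E(x)}{x+ir}+o(1).\tag{3.2}$$
Both functions in the last formula have norm one, so it also holds in $L^2(w)$. Thus, for fixed bounded $F$,
$$\langle Fk_{ir},k_{ir'}\rangle\to\frac{\sqrt{rr'}}\pi\int\frac{F(x)\,dx}{(x+ir)(x-ir')},\qquad\langle k_{-ir},k_{ir'}\rangle\to0.\tag{3.3}$$
The second limit is the Riemann-Lebesgue lemma. For $F=1$ the first limit is $2\sqrt{rr'}/(r+r')$.

For $F\in\mathcal P_{2N-2}$, let $\|F\|_*$ be the infimum of $\sum\|q_l\|\|\tilde q_l\|$ over all representations $F=\sum q_l\tilde q_l$ with $q_l,\tilde q_l\in\mathcal P$. By (3.1) and $w(x+y)\le e^{\pi|y|}w(x)$,
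$$\|F'\|_*\le4\Omega\|F\|_*,\qquad\|H_sF\|_*\le C_0\|F\|_*\quad(s\le1),\qquad|F|_0\le\|F\|_*.\tag{3.4}$$

### 3.2 The phase of a measure

Let $\rho$ be a positive measure with $N$ atoms $x_1,\dots,x_N$, and let $P=\prod(x-x_j)$. Define the Gram operator $G$ on $\mathcal P$ by $\langle Gq,\tilde q\rangle=\rho(q\,\overline{\tilde q})$. Throughout this section we assume $\|G-I\|\le\frac12$. Set
$$\kappa_z=G^{-1}k_z,\qquad\theta_r=\sum_j\arg(ir-x_j),\qquad\delta(\rho)=\frac1\Omega\sup_{\|F\|_*\le1}|\rho(F')|,$$
with arguments in $(0,\pi)$. We call $\theta=\theta_1$ the *phase* of $\rho$.

Apply $\rho(q\,\overline{\kappa_z})=q(z)/\|K_z\|$ to the Lagrange polynomials. This shows that
$$e^{i\theta_r}(x+ir)\kappa_{ir}(x)\ \text{ is real at every atom.}\tag{3.5}$$
The imaginary part of this polynomial is therefore a multiple of $P$, whence
$$\frac{P(z)}{P(ir)}=\frac{(z+ir)\kappa_{ir}(z)-e^{-2i\theta_r}(z-ir)\kappa_{-ir}(z)}{2ir\,\|K_{ir}\|\,\langle\kappa_{ir},k_{ir}\rangle}.\tag{3.6}$$
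Taking $z=2ir$, we get
$$\theta_{2r}-\theta_r\equiv\arg Z_r\pmod{2\pi},\qquad Z_r=3\langle\kappa_{ir},k_{2ir}\rangle-e^{-2i\theta_r}\langle\kappa_{-ir},k_{2ir}\rangle.\tag{3.7}$$

**Lemma 3.1.** *The following hold uniformly in $\rho$.*

*(i) For fixed $R$ and large $N$, $\rho(|F|\mathbf 1_{[-R,R]})\le C_0(|F|_0+\Omega^{-1}|F|_1)$.*

*(ii) $\rho\big(|\cos2J\Phi-\cos2J\theta|\,\mathbf 1_{[-1,1]}\big)\le C_0\|G-I\|+o(1)$.*

*(iii) $|\langle\kappa_{\bar z'},k_z\rangle|\le2\delta(\rho)+o(1)$, locally uniformly for $z,z'$ in the upper half-plane.*

**Proof.** (i) Let $|x|\le R$. By (3.1) and (3.2), $k_x^2\ge\Omega/(16w(x))$ within distance $1/(C_0\Omega)$ of $x$. Since $\rho(k_x^2)\le\frac32$, this interval has mass at most $24w(x)/\Omega$. Partition $[-R,R]$ into such intervals. On each one, bound $|F|$ by its mean plus the integral of $|F'|$.

(ii) By (3.2) and (3.5), at the atoms in $[-1,1]$,
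$$|\sin(\theta-\Phi)|\le C_0|k_i-\kappa_i|+o(1).$$
Now use $\|k_i-\kappa_i\|\le2\|G-I\|$ and $|\cos2J\Phi-\cos2J\theta|\le2J|\sin(\theta-\Phi)|$.

(iii) Let $(e_j)$ be a real basis of $\mathcal P$, orthonormal in $L^2(\rho)$. Put
$$\mathcal K(z,z')=\sum_je_j(z)e_j(z')=\langle G^{-1}K_{\bar z'},K_z\rangle .$$
Expanding the $e_j'$ in this basis gives
$$(\partial_z+\partial_{z'})\mathcal K=\rho\big((\mathcal K(\cdot,z)\mathcal K(\cdot,z'))'\big),$$
whose modulus is at most $4\delta(\rho)\Omega\|K_z\|\|K_{z'}\|$. By (3.2), the holomorphic function $N^{i(z+z')}\mathcal K$ is locally bounded uniformly in $N$, and so are its derivatives. Hence
$$(\partial_z+\partial_{z'})\mathcal K=-2i\Omega\,\mathcal K+O(\|K_z\|\|K_{z'}\|).$$
Comparing the two formulas proves (iii). $\square$

By (ii), most of the mass in $[-1,1]$ lies near a lattice of spacing about $\pi/\Omega$, whose position is given by $\theta$. The next lemma says that a smooth function hardly sees the $J$th harmonic of this lattice. Its proof uses the rank-one unitary perturbations of D. N. Clark [4].

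**Lemma 3.2.** *Let $h\in\mathcal C_c^\infty$. Let $\rho_0,\dots,\rho_{2J-1}$ be measures as above such that, for some $\theta_*$ and $\beta$,*
$$\|G_l-G_0\|+\Big|\theta(\rho_l)-\theta_*-\frac{l\pi}{2J}\Big|\le\beta\quad\text{for all }l.$$
*Then*
$$\Big|\sum_l(-1)^l\rho_l(hF)\Big|\le C_h\big(\delta(\rho_0)^{J-1}+\beta+o(1)\big)\|F\|_* .$$

**Proof.** Let $\zeta=(x-i)/(x+i)$. Then $h=\sum_{n\in\mathbb Z}\hat h_n\zeta^n$ with rapidly decreasing coefficients. By conjugation and dominated convergence, it suffices to treat $h=\zeta^n$, $n\ge0$, with a constant polynomial in $n$. We may take $F=q\,\overline{\tilde q}$ with $\|q\|=\|\tilde q\|=1$.

Identify $L^2(\rho)$ with $\mathcal P$, and write $(\cdot,\cdot)$ for its inner product. Let $e_\pm$ be $\kappa_{\pm i}$ normalized in $L^2(\rho)$. Multiplication by $\zeta$ maps $e_-^\perp=\{q:q(-i)=0\}$ isometrically onto $e_+^\perp=\{q:q(i)=0\}$. Call this map $A$, and put $Ae_-=0$. By (3.5), multiplication by $\zeta$ in $L^2(\rho)$ is
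$$U(G,\theta)=A+e^{2i\theta}(\,\cdot\,,e_-)\,e_+ .$$
For every real $\theta$ this operator is unitary for $(\cdot,\cdot)$. It is Lipschitz in $(G,\theta)$ with an absolute constant, because $Aq=\zeta\,(q-(q,e_-)e_-)$ and $|\zeta|=1$. Up to an error $C_0(1+n)\beta$, the sum is therefore
$$\Sigma=\sum_l(-1)^l\Big(U\big(G_0,\theta_*+\tfrac{l\pi}{2J}\big)^nq,\ \tilde q\Big),$$
where everything now refers to $\rho_0$. This vanishes for $n=0$, so let $n\ge1$.

For $\operatorname{Im}z>0$ put $\xi=\zeta(z)$. The reproducing property shows that $(I-\bar\xi A)\kappa_z$ is orthogonal to the range of $A$. It therefore equals $(\kappa_z,e_+)e_+$. It follows that
$$\sum_{s\ge0}\bar\xi^{\,s}(A^se_+,e_-)=\frac{(\kappa_z,e_-)}{(\kappa_z,e_+)},\qquad|(\kappa_z,e_+)|\ge\frac{1-|\xi|}{C_0}.$$
Apply Lemma 3.1(iii) and Cauchy's estimate on $|\xi|=n/(n+1)$. For $s\le n$ we get $|(A^se_+,e_-)|\le C_0n\delta'$, where $\delta'=\delta(\rho_0)+o(1)$.

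The coefficient of $e^{2ij\theta}$ in $U^n$ is a sum of at most $n^j$ products, each containing $j-1$ such scalar factors. The alternating sum removes all $j<J$. Hence
$$|\Sigma|\le C_0n\sum_{j\ge J}(C_0n^2\delta')^{j-1}.$$
If $C_0n^2\delta'\le\frac12$, this gives $|\Sigma|\le C_0n^{2J}\delta'^{\,J-1}$. Otherwise the same bound follows from $|\Sigma|\le C_0$. $\square$

## 4. Divergence below the threshold

### 4.1 The counterexample

**Theorem 4.1.** *Let $T>0$, $d=2$, $b=0$ and $\mu_0=w$. There are constants $\sigma,c>0$ and a function $\varphi\in\mathcal C_b^2$ with the following property. For every sequence of pairs $(\Delta,N)$ along which $N\to\infty$ and $\Delta(\log N)^2\to0$, there are $h\in\mathcal C_b^2$ and a continuous path $Y$ such that*
$$\limsup\ \big(\nu_T^{\Delta,N}(\varphi)-\nu_T(\varphi)\big)\ge c .$$

This implies Theorem 2.1(ii). For $d>2$, take the other components of $h$ equal to zero.

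The idea is as follows. The first component of $h$ has a plateau of length about $R$. A small step $y_1$ in the first component of $Y$ then shifts the lattice of atoms near the origin by a number of spacings proportional to $y_1\log R$, in a time of order $\Omega^{-2}$. The second component of $h$ contains a ripple of height $\varepsilon\Omega^{-2}$ tuned to the $J$th harmonic of the lattice. We move the second component of $Y$ up when the atoms are on the crests, and down when they are in the troughs. Each move creates mass near the origin, and Lemma 3.2 ensures that these moves do not destroy the lattice.

The change $(t,h,Y)\to(\sigma^2t,\,h/\sigma,\,\sigma Y)$ reduces the theorem to the case where $\sigma=1$ and $T$ is a small absolute constant. Since $H_s$ preserves $\mathcal P_{2N-1}$, the measure $\rho^N_{t_k+s}$ is then the $N$-point Gauss rule of $H_s\rho^N_{t_k}$ for $0\le s<\Delta$. So (2.1) has a unique solution. Its atoms are continuous in time, and smooth between the $t_k$.

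Fix $\chi\in\mathcal C_c^\infty(-1,1)$ with $\chi\ge0$ and $\sum_{n\in\mathbb Z}\chi(x-n)=1$. For a small $\eta>0$, let $\mathcal X$ be the set of triples $(h_1,h_2,Y)$ such that:

- $h_1=\eta\sum_{n\ge2}s_n\chi(\cdot-n)$ with $s_n\in\{0,1\}$;
- $h_2\in\mathcal C^2$ vanishes outside $[-1,1]$, and $\|h_2\|_{\mathcal C^2}\le\eta$;
- $Y$ is continuous, $Y_0=0$ and $\|Y\|_\infty\le1$.

We use the product topology for $(s_n)$ and the two indicated norms. Then $\mathcal X$ is completely metrizable, and $\nu_T^{\Delta,N}$ is a continuous function on $\mathcal X$.

Fix $\varphi_0\in\mathcal C_c^\infty(-3,3)$ with $0\le\varphi_0\le1$ and $\varphi_0=1$ on $[-2,2]$. Put
$$\varphi=\varphi_0-w(H_T\varphi_0),\qquad c_1=\tfrac12\big(1-w(\varphi_0)\big)>0.$$
On $\mathcal X$ the lower order coefficients of (2.3) are at most $C_0\eta$. By the maximum principle, the solution of (2.2) with $u_T=\varphi$ is within $C_0\eta$ of $H_{T-s}\varphi$, and $|\rho_T(1)-1|\le C_0\eta$. For small $T$ and $\eta$, therefore,
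$$|u_s|\le2,\qquad u_s\ge c_1\text{ on }[-1,1],\qquad|w(u_0)|+|\nu_T^\Delta(\varphi)|\le C_0\eta.\tag{4.1}$$

**Proposition 4.2.** *There are $T,\eta,c>0$ such that $|\nu_T(\varphi)|\le c$ on $\mathcal X$ and the following holds. If $O\subset\mathcal X$ is open and nonempty, then for every $(\Delta,N)$ far enough along the sequence, $O$ contains a point at which $\nu_T^{\Delta,N}(\varphi)>2c$.*

**Proof of Theorem 4.1.** By the proposition, the union of the open sets $\{\nu_T^{\Delta,N}(\varphi)>2c\}$ over any tail of the sequence is dense. By Baire's theorem these unions have a dense intersection. Any point of it will do. $\square$

### 4.2 Construction of the observation path

Let $\eta_0\le\frac12$ be a small absolute constant. Then choose $T\ll\eta_0$ and $\eta\ll T$, also absolute.

Take a base point $(h_1^0,h_2^0,Y^0)\in O$ with $h_2^0$ smooth, $Y^0$ Lipschitz, $\|h_2^0\|_{\mathcal C^2}<\eta$ and $\|Y^0\|_\infty<1$. For suitable $n_0$ and $\varepsilon$, we remain in $O$ if we change the $s_n$ with $n\ge n_0$, change $h_2^0$ by $C_0\varepsilon$ in $\mathcal C^2$, and change $Y^0$ by $\varepsilon$.

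Next we choose $L$ large, then $y_1$ small, then an integer $R$ large, and finally $(\Delta,N)$. Constants $C$ may depend on the base point and on $\varepsilon$, but **not on $L$, $y_1$ or $R$**. Further dependence is shown by subscripts, and $C_R$ may depend on all three. Terms $o(1)$ are uniform in time.

*The observation function.* Put $s_n=1$ for $n_0\le n<R$ and $s_n=0$ for $n\ge R$. Put
$$h_2=h_2^0+\varepsilon\,\Omega^{-2}\chi\cos2J\Phi .$$
Then $h=(h_1,h_2)$ is supported in $[-R,R]$.

*The path.* Let
$$\tau=\Delta\Big\lceil\frac L{\Omega^2\Delta}\Big\rceil,\qquad T_l=l\tau,\qquad Q=\Big\lfloor\frac{\eta y_1\log R}{30}\Big\rfloor,\qquad y_2=\frac L{2JQ\varepsilon}.$$
Since $\Delta\Omega^2\to0$, we have $\tau\sim L\Omega^{-2}$. Also $y_2\to0$ as $R\to\infty$. We define $Y-Y^0$ by its increments, running (2.1) forward in time, and interpolate linearly between the $t_k$. The nonzero increments are of two kinds.

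- *Steps.* At $T_l$, $l\ge1$, the first component receives $(-1)^{l-1}y_1$.
- *Kicks.* In the period $(T_l,T_{l+1})$, $l\ge1$, we use $2JQ$ consecutive *targets* $j\pi/2J$. They are listed in the direction $(-1)^{l-1}$, starting with the first target beyond $\theta(T_l)$ that has even $j$. At the first observation time in the period at which $\theta$ has reached the current target, the second component receives $(-1)^jy_2$, and we pass to the next target.

We shall prove by induction on $n$:

**(A$_n$)** *On $[0,t_n)$ the measure $\rho_t^N$ satisfies $\|G-I\|\le\eta_0$, $\delta(\rho^N_t)\le\sqrt{y_1}$ and $|\dot\theta|\le C_R\Omega^2$. Every period that ends by time $t_n$ has received all its kicks.*

The statement (A$_0$) is empty. In Section 4.3 we assume (A$_n$) and consider times $t<t_{n+1}$. The kicks then alternate in sign, so $|Y-Y^0|\le y_1+y_2\le\varepsilon$. Since $\Delta\Omega^2\to0$, at each kick $\theta$ is within $o(1)$ of its target.

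### 4.3 Estimates along the path

Let $f_k^*$ be the likelihood factor for $h^*=(h_1,h_2^0)$, that is, without the ripple. From now on $u$ and $\psi$ refer to $h^*$. Put $\alpha_k=|\delta_kY|+\Delta$ and $\beta_k=\|f_k-f_k^*\|_\infty$. Then $\|f_k-1\|_\infty+\|f_k^*-1\|_{\mathcal C^4}\le C\alpha_k$, and for every time interval $I$,
$$\sum_{t_k\in I}\alpha_k\le C(L+\Omega^2|I|),\qquad\sum_{t_k\in I}\beta_k\le C_0|I|+C_L\Omega^{-2}.\tag{4.2}$$

If $u_t=F$, then
$$|u_s|_j\le C(t-s)^{-(j-j')/2}|F|_{j'},\qquad0\le j'\le j\le8.\tag{4.3}$$
Indeed, $we^{\psi}u$ solves a heat equation whose lower order coefficients are bounded with all their $x$-derivatives, uniformly in $R$, $\Delta$ and $Y$. Duhamel's formula in $W^{j,1}(\mathbb R)$ gives the cases $j-j'\le1$, and iteration gives the others. The same bounds hold for $H_{t-s}F$, and with $w$ replaced by $\tilde w=w/\sqrt{1+x^2}$.

Define the signed measures
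$$m_t=H_tw+\sum_{t_k\le t}H_{t-t_k}\big((f_k-1)\rho^N_{t_k-}\big),\qquad D_t=\rho_t^N-m_t .$$
By (2.1), $D_t$ annihilates $\mathcal P_{2N-1}$. The function $s\mapsto m_s(u_s)$ is piecewise constant. Adding its jumps gives
$$m_t(F)=w(u_0)+\sum_{t_k\le t}\rho^N_{t_k-}\big((f_k-f_k^*)u_{t_k}\big)+\sum_{t_k\le t}D_{t_k-}\big((f_k^*-1)u_{t_k}\big).\tag{4.4}$$

**Lemma 4.3.** *Suppose that $\|G-I\|\le\frac12$ up to time $s$, which may be a left limit. For $F$ supported in $[-R,R]$,*
$$|D_s(F)|\le CL\,\Omega^{-4}|F|_4 .$$

**Proof.** Use Section 2.2 with $\lambda=1$. Let $S'$ be $S$ with its kernel restricted to $[-1,1]$. By (4.2), $|D_s|(\cosh x)\le C_R\Omega^2$. Lemma 2.4 and the rapid decay of $\omega$ therefore give $D_s(S'F)=o(\Omega^{-4})|F|_0$.

Let $\tilde F=F-S'F$, which is supported in $[-R-1,R+1]$. Up to errors smaller than any power of $1/\Omega$, the kernel of $S'$ has mass one and vanishing higher moments. Taylor's formula thus shows that $I-S'$ has norm at most $C\Omega^{j'-j}$ from $|\cdot|_j$ to $|\cdot|_{j'}$, for $j'\le j\le8$. Applying this to $H_{s'}F$ with $j=4$ and $j=8$, we get
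$$|H_{s'}\tilde F|_0+\Omega^{-1}|H_{s'}\tilde F|_1\le C\Omega^{-4}(1+\Omega^2s')^{-2}|F|_4 .$$
Now apply Lemma 3.1(i) to $\rho^N_s$ and to each $\rho^N_{t_k-}$ in the definition of $m_s$:
$$|D_s(\tilde F)|\le C\Omega^{-4}|F|_4\Big(1+\sum_{t_k\le s}\frac{\alpha_k}{(1+\Omega^2(s-t_k))^2}\Big).$$
By (4.2) the bracket is at most $CL$. $\square$

Write $[F]=\sum_{j\le4}\Omega^{-j}|F|_j$. For polynomials in $\mathcal P_{2N-2}$ we have $[F]\le C_0\|F\|_*$. By Lemma 4.3 and (4.3), the terms of the last sum in (4.4) satisfy
$$\big|D_{t_k-}((f_k^*-1)u_{t_k})\big|\le\frac{CL\,\alpha_k\,[F]}{(1+\Omega^2(t-t_k))^2}.\tag{4.5}$$

**Lemma 4.4.** *(i) The first two terms on the right of (4.4) add up to $w(g_tF)+o(1)[F]$, where*
$$|g_t-1|\le\eta_0/2,\qquad|g_t'|\le C\sqrt\Omega .$$
*Over any time interval of length $\tau$, the function $e^{-\psi_t}g_t$ changes by $o(1)$ in supremum norm.*

*(ii) $|m_t(F)|\le C_L[F]$.*

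*(iii) For $F\in\mathcal P_{2N-2}$, $\ |\rho_t^N(xF)-e^{\pi^2t/2}w(xF)|\le C_LR\,\|F\|_*$.*

**Proof.** (i) By Lemma 3.1(i) and (4.2), the terms with $t_k>t-1/\Omega$ contribute $o(1)[F]$. The others define a measure $g_tw$. It is obtained by propagating $w$ and the sources $(f_k-f_k^*)\rho^N_{t_k-}$ with the exact sampled filter for $h^*$.

Under this propagation, a density divided by $e^{\psi_t}w$ solves a forward heat equation without jumps. Its lower order coefficients are smooth in $x$ and bounded by $C_0$. By the maximum principle, $w$ contributes a function within $C_0(T+\eta)$ of $1$ to $g_t$. By duality the same principle gives $|u_s|_0\le C_0|F|_0$.

If $t-t_k\ge1/(2\Omega)$, Lemma 3.1(i) and (4.3) now bound the $k$th term by $C_0\beta_k|F|_0$. So after time $1/(2\Omega)$ the $k$th source has density at most $C_0\beta_kw$. After a further time $1/(2\Omega)$, parabolic smoothing bounds the $\mathcal C^j$ norm of its contribution to $e^{-\psi}g$ by $C\Omega^{j/2}\beta_k$, for $j\le2$. Its time derivative is then at most $C\Omega\beta_k$. Summing with (4.2) proves (i), since $C_0(T+\eta)<\eta_0/2$ and $\Omega\tau\to0$.

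(ii) Combine (i), (4.2) and (4.5).

(iii) Use (4.4) with terminal value $xF$, and (4.3) with the weight $\tilde w$. On $[-R,R]$ we have $w\le2R\tilde w$, so both sums are at most $C_LR\|F\|_*$. For the first term, the continuous function $s\mapsto e^{\pi^2s/2}w(e^{\psi_s}u_s)$ has derivative
$$\tfrac12e^{\pi^2s/2}\int u_s\big(\pi^2e^{\psi_s}w-(e^{\psi_s}w)''\big)\,dx .$$
Now $\psi_s=0$ outside $[-R,R]$, and
$$\pi^2w-w''=2\pi^2w^3.\tag{4.6}$$
The bracket is therefore at most $CR\tilde w$ in modulus, and so is $(e^{\psi_t}-1)w$. Integrating in $s$ proves (iii). $\square$

**Lemma 4.5.** *For $t<t_{n+1}$ we have $\|G-I\|\le\eta_0$ and $\delta(\rho_t^N)\le\sqrt{y_1}$. At the times $t=T_l-$ with $T_l\le t_{n+1}$, moreover,*
$$|\rho_t^N(F)-w(g_tF)|\le\eta_0\eta y_1\|F\|_*,\qquad\delta(\rho_t^N)\le5\eta_0\eta y_1.\tag{4.7}$$

**Proof.** Let $\|F\|_*\le1$, so that $\rho_t^N(F)=m_t(F)$. We estimate the last sum in (4.4). Put $B=y_1^{-2}\ge L$, and call a kick *recent* if $t-t_k\le B\Omega^{-2}$.

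*Step 1: all terms except the recent kicks.* Use (4.2) and (4.5). Times with neither step nor kick contribute $o(1)$. The older kicks contribute at most $C_L/B$. The steps contribute at most
$$CLy_1\sum_{T_l\le t}(1+\Omega^2(t-T_l))^{-2}.$$

*Step 2: reduction of the recent kicks.* There are at most $CB/y_2$ of them. The function $e^{\psi_t-\psi_s}H_{t-s}F$ has the jumps required in (2.2). It solves the backward heat equation up to a source of size $C\Omega$ in the norm $[\,\cdot\,]$. By (4.3), it differs from $u_s$ by $o(1)$ in this norm when $t-s\le B\Omega^{-2}$.

For such $s$, since $h_1=0$ on $[-1,1]$, we have $\psi_t-\psi_s=O(y_2)+o(1)$ in $\mathcal C^4[-1,1]$. At a kick, $f_k^*-1=\pm y_2h_2^0+O(y_2^2)+o(1)$ in $\mathcal C^4$. By Lemma 4.3, up to an error $C_LBy_2+o(1)$, the recent kicks contribute
$$y_2\sum\pm\,(\rho^N_{t_k-}-m_{t_k-})(h_2^0\,H_{t-t_k}F),\tag{4.8}$$
with alternating signs.

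*Step 3: the part of (4.8) containing $m$.* By Lemma 4.4(ii), the function $s\mapsto m_s(h_2^0H_{t-s}F)$ is bounded by $C_L$. Its derivative is
$$m_s\big((h_2^0)'H_{t-s}F'+\tfrac12(h_2^0)''H_{t-s}F\big),$$
which is at most $C_L\Omega$. Its jumps are at most $C\alpha_k$. Its variation over the recent times is thus at most $CB+o(1)$. Since the signs alternate, this part of (4.8) is at most $C_LBy_2+o(1)$.

*Step 4: the part containing $\rho^N$.* Group the kicks of each period into cycles of $2J$ consecutive kicks. At most two cycles are incomplete among the recent kicks, and they contribute at most $Cy_2$.

Consider a complete cycle of duration $s$. By (2.1) and (3.4), $G$ changes during it by at most $C(\Omega^2s+y_2)+o(1)$. The polynomial $H_{t-t_k}F$ changes by at most $C\Omega^2s$ in $\|\cdot\|_*$. Apply Lemma 3.2, reversing the order if the targets decrease. By (A$_n$) we have $\delta^{J-1}\le y_1^4$, so the cycle contributes at most
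$$Cy_2\big(y_1^4+\Omega^2s+y_2+o(1)\big).$$
The durations add up to at most $B\Omega^{-2}$. All cycles together therefore contribute at most $CB(y_1^4+y_2)+o(1)$.

*Step 5: conclusion.* Take $R$ so large that $y_2\le y_1^4$. Then
$$|\rho_t^N(F)-w(g_tF)|\le CLy_1\sum_{T_l\le t}(1+\Omega^2(t-T_l))^{-2}+C_Ly_1^2+o(1).$$
The right side is always at most $C_Ly_1$. At $t=T_l-$ it is at most $Cy_1/L+C_Ly_1^2+o(1)$, which is below $\eta_0\eta y_1$ when $L$ is large and then $y_1$ is small.

Lemma 4.4(i) now gives the bound on $G$. For the bounds on $\delta$, apply the same estimate to $F'$. Use $\|F'\|_*\le4\Omega$ and $|w(g_tF')|\le C\sqrt\Omega$, the latter by integration by parts. $\square$

**Lemma 4.6.** *For $t<t_{n+1}$ we have $|\dot\theta|\le C_R\Omega^2$. If $l\ge1$ and $T_{l+1}\le t_{n+1}$, then*
$$(-1)^{l-1}\big(\theta(T_{l+1})-\theta(T_l)\big)\ge(Q+1)\pi .$$

**Proof.** *Step 1: the speed.* Let $q\in\mathcal P$ with $\|q\|\le1$, and put $F=\|K_i\|\,Pq/P(i)$. By (3.6), $F=xF_1+F_2$ with $\|F_1\|_*+\|F_2\|_*\le C_0$. Differentiating the identity $\rho_t^N(Pq)=0$ in time gives
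$$\frac{\|K_i\|}{P(i)}\,\rho_t^N(\dot Pq)=-\tfrac12\rho_t^N(F'')=-\tfrac12\rho_t^N(F''-\pi^2F).$$
By (4.6), $|w(F''-\pi^2F)|\le C_0$. So Lemma 4.4(iii) and (3.4) bound the right side by $C_R\Omega^2$. Since $\dot P\in\mathcal P$,
$$|\dot\theta|\le\frac{|\dot P(i)|}{|P(i)|}\le\frac{\|K_i\|\|\dot P\|}{|P(i)|}\le C_R\Omega^2 .$$

*Step 2: the phase at a large scale.* Let $R'$ be the power of $2$ in $[R^3,2R^3)$. Consider the real polynomial
$$p(x)=\operatorname{Im}\big(e^{i\theta(0)}(x+i)k_i(x)\big).$$
At time $0$ we have $G=I$, so $p$ is a multiple of $p_N$ by (3.6). Let $\gamma$ be its leading coefficient.

For $q\in\mathcal P$ we have $w(pq)=0$, so Lemma 4.4(iii) gives $|\rho_t^N(pq)|\le C_LR\|q\|$. The polynomial $p-\gamma P$ lies in $\mathcal P$ and equals $p$ on the atoms. Hence $\|p-\gamma P\|\le C_LR$. On the other hand, (3.3) gives $|p(iR')|\sim\sqrt{R'}\,\|K_{iR'}\|$. For large $R$ it follows that
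$$\Big|\frac{\gamma P(iR')}{p(iR')}-1\Big|\le\frac12 .$$
Being continuous in time, $\theta_{R'}$ stays in an interval of length $\pi$.

*Step 3: the intermediate scales.* Write $\pm$ for $(-1)^{l-1}$. In this step the $O$-terms have absolute constants. Let $G$ and $G'$ be the Gram operators at $T_l-$ and $T_{l+1}-$. Between these times $\psi$ changes by $\pm y_1h_1+O(\eta y_2)+o(1)$. By Lemma 4.4(i), $g$ changes by $\pm y_1h_1+O(\eta_0\eta y_1)$. By (4.7), for unit vectors $q,\tilde q$,
$$\langle(G'-G)q,\tilde q\rangle=\pm y_1\langle h_1q,\tilde q\rangle+O(\eta_0\eta y_1).$$

Let $r\in\{1,2,4,\dots,R'/2\}$. At both times, the second term of $Z_r$ in (3.7) is $O(\eta_0\eta y_1)$, by (4.7) and Lemma 3.1(iii). Since $G'^{-1}-G^{-1}=-G'^{-1}(G'-G)G^{-1}$, the number $Z_r$ changes by
$$\mp3y_1\langle h_1k_{ir},k_{2ir}\rangle+O(\eta_0\eta y_1).$$
At all times $Z_r=2\sqrt2+O(\eta_0)$, and $\theta_{2r}-\theta_r$ is continuous. So the multiple of $2\pi$ in (3.7) does not change. By (3.3), $\theta_r-\theta_{2r}$ changes by
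$$\pm\frac{y_1}{2\pi}\int h_1(x)\Big(\frac x{x^2+r^2}-\frac x{x^2+4r^2}\Big)dx+O(\eta_0\eta y_1).$$

Sum over the $O(\log R)$ values of $r$. The integrals telescope to $\eta(\log R+O(\log n_0))$. With Step 2 we obtain
$$\pm\big(\theta(T_{l+1})-\theta(T_l)\big)\ge\Big(\frac1{2\pi}-C_0\eta_0\Big)\eta y_1\log R-C_0\log n_0-\pi .$$
For small $\eta_0$ and large $R$ this exceeds $\frac18\eta y_1\log R\ge(Q+1)\pi$. $\square$

### 4.4 Proof of Proposition 4.2

The phase moves by $o(1)$ between consecutive observation times. By Lemma 4.6, it therefore reaches all targets of a period, one at a time, before the period ends. Together with Lemma 4.5 this proves (A$_{n+1}$). Hence all the estimates hold on $[0,T]$, and $(h_1,h_2,Y)\in O$.

For a fixed terminal value $F\in\{\chi,\varphi\}$, (4.3) gives $|u_s|_4\le C$. By Lemma 4.3 and (4.2), the last sum in (4.4) is then at most $C_L\Omega^{-2}$. Also $D_t(F)=o(1)$, because $D_t(1)=0$.

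With $F=\chi$, Lemma 4.4(i) gives
$$\rho_t^N(\chi)=w(g_t\chi)+o(1)\ge\tfrac12w(\chi).$$
With $F=\varphi$ and $t=T$, (4.1) gives
$$\rho_T^N(\varphi)\ge\sum_k\rho^N_{t_k-}\big((f_k-f_k^*)u_{t_k}\big)-C_0\eta-o(1).$$
Times without a kick contribute $O(\Omega^{-2})$ to this sum. At the kick with target $j\pi/2J$,
$$f_k-f_k^*=\varepsilon y_2\Omega^{-2}\chi\,\big((-1)^j\cos2J\Phi+O(y_2)+o(1)\big),\qquad(-1)^j\cos2J\theta=1+o(1).$$
By Lemma 3.1(ii) and (4.1), this kick contributes at least
$$\varepsilon y_2\Omega^{-2}\big(\tfrac12c_1w(\chi)-C_0\eta_0-Cy_2-o(1)\big)\ge c_2\,\varepsilon y_2\Omega^{-2},\qquad c_2=\tfrac14c_1w(\chi).$$
The constant $c_2$ is absolute. Each complete period has $2JQ=L/(\varepsilon y_2)$ kicks, so it contributes at least $c_2L\Omega^{-2}\sim c_2\tau$. Therefore
$$\rho_T^N(\varphi)\ge c_2T-C_0\eta-o(1).$$

Finally $\rho_T^N(1)\le\|G\|\le\frac32$. Put $c=c_2T/4$, and take $\eta$ small enough that $C_0\eta\le c/2$. Then $\nu_T^{\Delta,N}(\varphi)>2c$ at the constructed point. Letting $\Delta\to0$ in (4.1) gives $|\nu_T(\varphi)|\le c$ on all of $\mathcal X$. $\square$

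**Remarks 4.7.** (i) The two components of the observation are needed so that the kicks do not act on the plateau. We do not know whether Theorem 2.1(ii) holds for $d=1$.

(ii) Divergence occurs on a residual subset of $\mathcal X$. We do not claim that the divergent paths have positive probability. For an $\alpha$-Hölder path, Theorem 2.2 already gives convergence when $\Delta^{(1-\alpha)/2}\log N\to\infty$.

(iii) The threshold in Theorem 2.1 concerns the whole class (H1)–(H4). The counterexample uses the exponential tails that (H3) allows, and we make no claim of sharpness for initial laws with lighter tails.
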